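\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in
\usepackage{amssymb,amsmath}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newenvironment{prf}{\paragraph{Proof.}}{\hfill$\square$\medskip}

\newcommand\K{{\mathbf K}}\newcommand\I{{\mathbf I}}
\newcommand\m{{\mathbf m}}\newcommand\M{{\mathbf M}}
\newcommand\p{{\mathbf p}}\newcommand\q{{\mathbf q}}
\newcommand\ch{{\mathcal H}}
\newcommand\N{\mathbb{N}}\newcommand\BT{\{0,1\}}
\newcommand{\lea}{<^+}\newcommand{\lel}{<^{\log}}

\title{\vspace*{-3pc}Solution Compression via Greedy Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Epstein's bound on the Kolmogorov complexity of a satisfying assignment of a $k$-CNF formula, for $k\geq 3$, in which each clause intersects at most $2^k/e-1$ others. The hard part of the original proof is the Epstein--Levin theorem. We derive that theorem from one greedy rule: whenever a string solves a heavy enough group of remaining instances, list the string and remove the group.
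\end{abstract}

\section{Introduction}
A {\sc k-Sat} formula whose clauses overlap little has many satisfying assignments. One may ask whether one of them has a short description that makes no reference to the formula. Epstein \cite{Epstein22} showed that it does, unless the formula $\phi$ carries much information $\I(\phi;\ch)$ about the halting sequence. We reprove this result, the leading one of his paper, as Theorem \ref{thr:ksat}. Here $\K$ is prefix complexity, and $\lel$ is inequality up to a term logarithmic in the right side.\\

\noindent\textbf{Theorem.} \textit{Suppose $k\geq 3$ and $\phi$ is a {\sc k-Sat} formula with $n$ variables and $m$ clauses, none of which intersects more than $2^k/e-1$ others. Then some assignment $\psi$ satisfying $\phi$ has $\K(\psi)\lel \K(n)+2em/2^k+\I(\phi;\ch)$.}\\

The other result featured in the introduction of \cite{Epstein22} concerns the game {\sc Even-Odds}. It follows by the same method, as Theorem \ref{thr:evenodds}.\\

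\noindent\textbf{Theorem.} \textit{For all sufficiently large $N$ and every computable $N$-round {\sc Even-Odds} environment $\q$, some deterministic agent $\p$ with $\K(\p)\lel\I(\q;\ch)$ scores at least $\sqrt N$ against $\q$.}\\

The proof of the first theorem in \cite{Epstein22} combines the Lov\'asz Local Lemma, a conservation inequality for $\I$, and the Epstein--Levin (EL) theorem \cite{EpsteinLevin11,Levin16}. The depth lies in the EL theorem, which says that a set of large universal probability either has a simple member or has much information about $\ch$. The proofs of it that we know all have two stages. One stage shows that a set with little information about $\ch$ is \emph{stochastic}, that is, typical for a simple distribution on sets. This uses left-total machines \cite{Levin16,Epstein19} or prefixes of Chaitin's $\Omega$ \cite{Epstein22b}. The other stage hits the typical sets of that distribution with a short list of strings. This uses random sampling and a relativization \cite{Epstein19}, a randomized strategy in a finite game \cite{MuchnikShVy12}, or an exponential potential function \cite{Levin16,Epstein22b}. The shortest of these proofs are those of \cite{Levin16} and \cite[Section 3]{Epstein22b}.

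Our proof needs neither stage. The earlier constructions fix a distribution on the instances and choose strings according to their weights as solutions. We instead follow the enumeration of the universal weight of the \emph{instances}, and list any string that solves a heavy group of them. The weights of the solutions enter only afterwards, in one exchange of summations. Since we work with the instances themselves, the conservation inequality is not needed either.

The theorems are due to the authors cited, and our contribution is the proof of the EL theorem in Section \ref{sec:tool}. Hitting sets with a short list and naming a string by its position in the list is common to all the proofs above. On-line covering arguments of this kind go back at least to Vereshchagin and Vit\'anyi \cite[Lemma 6]{VereshchaginVi10}; see also \cite{VereshchaginSh17}. The count of satisfying assignments in Section \ref{sec:ksat} is the classical induction behind the Local Lemma \cite{ErdosLo75,AlonSp04}, written out in full. The earlier proofs also give a finer form of the EL theorem, with stochasticity in place of $\I$. We do not prove that form, and the two theorems above do not need it.

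\tableofcontents

\section{Tools}
\label{sec:tool}
Finite objects are identified with binary strings, $\|x\|$ is the length of $x$, and logarithms are binary. The bracket $[A]$ is 1 if $A$ holds and 0 otherwise. We write $a\lea b$ for $a\leq b+O(1)$, and $a\lel b$ for $a\leq b+O(\log(|b|+2))$.

Let $\K(x|\ch)$ be prefix complexity with the halting sequence $\ch$ as an oracle, and let $\I(x;\ch)=\K(x)-\K(x|\ch)$. This quantity is bounded below by a constant. The \emph{weight} of a string is $\m(x)=2^{-\K(x)}$, and $\m(D)=\sum_{x\in D}\m(x)$. This agrees with universal probability up to a constant factor. We assume only the following textbook facts about $\K$ \cite{LiVi08}.
\begin{enumerate}
\item The function $\m$ is lower semicomputable, and $\sum_x\m(x)\leq 1$.
\item $\K(x)\lea\|x\|+\K(\|x\|)$ for strings $x$, and $\K(t)\lea 2\log(t+1)$ for $t\in\N$.
\item (Coding theorem, relative to $\ch$.) If $\nu_t(y)\geq 0$ is lower semicomputable in $(t,y)$ with oracle $\ch$, and $\sum_y\nu_t(y)\leq 1$ for each $t$, then $\K(y|\ch)\lea \K(t)-\log\nu_t(y)$.
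\end{enumerate}

A \emph{problem} is a computably enumerable relation ``$x$ solves $y$'' on strings. We call $y$ an \emph{instance} and write $D_y$ for its set of solutions. Implied constants may depend on the problem, but not on the instance.

\begin{lmm}[Greedy Grouping]
\label{lmm:greedy}
For every problem there are sets of instances $F_t$, $t\in\N$, enumerable uniformly in $t$, such that
\begin{enumerate}
\item[(a)] each $y\in F_t$ has a solution $x$ with $\K(x)\lea t+\K(t)$;
\item[(b)] for each string $x$, the instances outside $F_t$ that $x$ solves have total weight at most $2^{-t}$.
\end{enumerate}
\end{lmm}
\begin{prf}
Given $t$, search for a string $x$ and a finite set $B$ of instances not yet removed, such that $x$ solves every member of $B$ and $\m(B)>2^{-t}$. These conditions are semidecidable, so dovetailing finds such a pair if there is one. When a pair is found, list $x$, remove the members of $B$, and search again. Let $F_t$ be the set of instances that are ever removed.

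The groups $B$ are disjoint and each weighs more than $2^{-t}$, so fewer than $2^t$ searches succeed. A listed string is therefore determined by $t$ and by its position in the list, written with $t$ bits. This gives (a). If (b) failed for $x$, then finitely many instances outside $F_t$ solved by $x$ would already weigh more than $2^{-t}$, and the final search would succeed.
\end{prf}

\begin{thr}[EL Theorem]
\label{thr:el}
For every problem and every instance $y$ with $D_y\neq\emptyset$,
$$\min_{x\in D_y}\K(x)\lel-\log\m(D_y)+\I(y;\ch).$$
\end{thr}
\begin{prf}
Put $w(y)=\m(D_y)$, a lower semicomputable function. Multiplying (b) by $\m(x)$ and summing over $x$ gives
\begin{equation}
\label{eq:avg}
\sum_{y\notin F_t}\m(y)w(y)\leq 2^{-t}.
\end{equation}
The oracle $\ch$ decides membership in $F_t$. So the coding theorem applies to $\nu_t(y)=[y\notin F_t]\,2^t\m(y)w(y)$, and for $y\notin F_t$ it gives $\K(y|\ch)\lea\K(t)-t+\K(y)-\log w(y)$. Writing $b=\max\{0,-\log w(y)+\I(y;\ch)\}$, we get
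$$y\notin F_t\quad\Longrightarrow\quad t-\K(t)\lea b.$$
The inequality on the right is false for $t=\lceil b+2\log(b+2)\rceil+c$, where $c$ is a large enough constant. For this $t$ we therefore have $y\in F_t$, and (a) provides $x\in D_y$ with $\K(x)\lea t+\K(t)\lel b$.
\end{prf}

The usual statement \cite[Theorem 1]{Epstein22} is the case in which $y$ is a finite set and its solutions are its members.

Theorem \ref{thr:el} is all that {\sc k-Sat} requires. For the game we use its monotone variant. Let $\M$ be the universal lower semicomputable continuous semimeasure. It satisfies $\M(x0)+\M(x1)\leq\M(x)\leq 1$ and $-\log\M(x)\lea\|x\|$. For a prefix-free set $G$, let $\M(G)=\sum_{x\in G}\M(x)$.

\begin{thr}[Monotone EL Theorem]
\label{thr:mon}
Consider a problem in which every extension of a solution of $y$ also solves $y$. For every instance $y$ and every nonempty finite prefix-free $G\subseteq D_y$,
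$$\min_{x\in D_y}\K(x)\lel-\log\M(G)+\I(y;\ch).$$
\end{thr}
\begin{prf}
Let $w(y)\leq 1$ be the supremum of $\M(G)$ over finite prefix-free $G\subseteq D_y$. This function is lower semicomputable, so the previous proof applies once we check (\ref{eq:avg}).

Take a finite set $Y$ of instances outside $F_t$ and a finite prefix-free $G_y\subseteq D_y$ for each $y\in Y$. Let $\ell$ bound the lengths of the strings in these sets. On strings of length at most $\ell$, define
$$\mu(x)=\M(x)-[\|x\|<\ell]\,(\M(x0)+\M(x1))\geq 0.$$
By telescoping, the extensions of a string $z$ with $\|z\|\leq\ell$, including $z$ itself, have $\mu$-mass $\M(z)$. Hence $\mu$ has total mass at most 1, and $\mu(D_y)\geq\M(G_y)$. Multiplying (b) by $\mu(x)$ and summing over $x$ gives $\sum_{y\in Y}\m(y)\M(G_y)\leq 2^{-t}$. Taking suprema over the sets $G_y$ and then over $Y$ gives (\ref{eq:avg}).
\end{prf}

The case in which $y=G$ and $D_y$ consists of all extensions of members of $G$ is \cite[Theorem 2]{Epstein22}.

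\section{Examples}
\subsection{{\sc k-Sat}}
\label{sec:ksat}
An instance $\phi$ specifies a number $n$ of Boolean variables and a list of $m$ clauses, each a disjunction of $k$ distinct literals. Two clauses \emph{intersect} if they share a variable. The solutions of $\phi$ are the assignments in $\BT^n$ that satisfy every clause. We treat this as a single problem for all $k$, $n$ and $m$, so the constants below depend on none of them.

\begin{thr}
\label{thr:ksat}
Suppose $k\geq 3$ and $\phi$ is a {\sc k-Sat} formula with $n$ variables and $m$ clauses, none of which intersects more than $2^k/e-1$ others. Then some assignment $\psi$ satisfying $\phi$ has
$$\K(\psi)\lel \K(n)+2em/2^k+\I(\phi;\ch).$$
\end{thr}
\begin{prf}
Put $\epsilon=e/2^k<1/2$ and $d=1/\epsilon-1$. For a set $S$ of clauses of $\phi$, let $Z(S)$ be the number of assignments that satisfy all of $S$. We show by induction on $|S|$ that, for every clause $C$ of $\phi$ outside $S$,
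\begin{equation}
\label{eq:count}
Z(S\cup\{C\})\geq(1-\epsilon)Z(S).
\end{equation}
Let $T$ consist of the clauses in $S$ that do not intersect $C$. We obtain $S$ from $T$ by adding at most $d$ clauses one at a time, each to a proper subset of $S$. By induction,
$$Z(T)\leq(1-\epsilon)^{-d}Z(S)=(1+1/d)^dZ(S)\leq eZ(S).$$
No variable of $C$ occurs in $T$, so at most $2^{-k}Z(T)\leq\epsilon Z(S)$ assignments satisfy $T$ and violate $C$. These include all assignments that satisfy $S$ and violate $C$, which proves (\ref{eq:count}).

Apply (\ref{eq:count}) $m$ times, starting from $Z(\emptyset)=2^n$. Since $1-\epsilon\geq 2^{-2\epsilon}$ for $0\leq\epsilon\leq 1/2$, we get $|D_\phi|\geq 2^{n-2\epsilon m}$. Every $x\in D_\phi$ has $\K(x)\lea n+\K(n)$, so
$$-\log\m(D_\phi)\lea\K(n)+2em/2^k.$$
Theorem \ref{thr:el} now gives the required $\psi$.
\end{prf}

\subsection{{\sc Even-Odds}}
This game lasts $N$ rounds. In round $i$ the environment picks a hidden bit $r_i$ as a function of the agent's earlier bits $a_1,\dots,a_{i-1}$, and the agent plays a bit $a_i$. The agent gains a point if $a_i\oplus r_i=1$ and loses one otherwise. It wins if its final score is at least $\sqrt N$. A computable environment $\q$ is identified with any program that runs its side of the game, including ending it after round $N$. The complexity $\K(\p)$ of an agent is the length of a shortest program for it.

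\begin{thr}
\label{thr:evenodds}
For all sufficiently large $N$ and every computable $N$-round {\sc Even-Odds} environment $\q$, some deterministic agent $\p$ with $\K(\p)\lel\I(\q;\ch)$ wins against $\q$.
\end{thr}
\begin{prf}
Say that $x$ solves $\q$ if, when the bits of $x$ are played in order, the game ends in a win without requiring further bits. This relation is enumerable, and extensions of solutions are solutions. Let $G=D_\q\cap\BT^N$.

If the bits $a_i$ are independent and uniform, then so are the bits $a_i\oplus r_i$, whatever $\q$ is. The score is then a sum of $N$ independent random signs. By the central limit theorem, it is at least $\sqrt N$ with probability tending to $0.158\ldots$ as $N\to\infty$. So for large $N$ we have $|G|\geq 2^N/8$, and hence $-\log\M(G)=O(1)$.

Theorem \ref{thr:mon} gives a solution $x$ with $\K(x)\lel\I(\q;\ch)$. The agent $\p$ that plays the bits of $x$ followed by zeros wins, and $\K(\p)\lea\K(x)$.
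\end{prf}

\end{document}
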